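\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\m}{\mathfrak m}

\title{The Distribution of Voxel-wise Correlations when the Number of Voxels is Proportional to Scan Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional connectivity between two brain regions can be summarized by the matrix of empirical correlations between their voxels. Zhao, Reich and Hector (2025) base inference on a normal limit for this matrix, in which the number of voxels $n$ is fixed and the scan length $T$ grows. For regions of comparable size, the normal law is asymptotically singular to the true law once $n\gg\sqrt T$. We determine the distribution for all $n\le cT$, where the matrix may have of order $T^2$ entries. We prove that the exponentiated Edgeworth series, stopped after $K$ terms, has total variation error at most $\sqrt{nT}\{C(n+K^2)/T\}^{(K+2)/2}$, so logarithmically many terms suffice. The result allows temporal dependence, nonzero connectivity and arbitrary spatial correlation. For regions of comparable size its range is optimal up to the constant $c$. We also show that the normal likelihood gives the correct Fisher information about a nonzero connectivity if and only if $n/T\to0$.
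\end{abstract}

\noindent{\it Keywords:} Edgeworth expansion; Fisher information; Functional connectivity; Spatiotemporal dependence; Total variation.

\section{Introduction}

Resting-state fMRI studies measure functional connectivity through correlations between signals in distinct regions of interest (ROIs). Zhao et al.\ (2025) retain all $n_1n_2$ voxel-wise correlations between two ROIs. Their Theorem 1 gives the mean and covariance of this statistic under a hierarchical spatiotemporal model, together with a normal limit as the scan length $T$ grows. The resulting normal likelihood is then used to estimate covariate effects. The limit keeps $n=n_1+n_2$ fixed, whereas voxel counts and scan lengths are often of the same order.

Several lines of work address growing dimension. For independent standard normal data, an $n\times n$ sample covariance matrix is asymptotically normal in total variation when $n^3\ll T$ (Jiang and Li, 2015; Bubeck et al., 2016). For an off-diagonal block the condition is $n_1n_2\ll T$ (Brennan et al., 2021; Li and Woodruff, 2021). With dependent data, Nourdin and Zheng (2018) obtain Wasserstein bounds under separable covariance, and Zhai et al.\ (2026) approximate the law of the largest entrywise error. Chen et al.\ (2026) give optimal total variation rates for Wiener chaos vectors of fixed dimension. All of these concern normal approximation. For means of $T$ independent, identically distributed vectors of dimension $d$, Katsevich (2025) obtains saddlepoint and exponentiated Edgeworth approximations with error of order $d^2/T$. In our problem $d$ may itself be of order $T^2$.

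The closest earlier result is that of Ch\'etelat and Wells (2019). For each fixed $K$ they approximate the Wishart law in total variation when $n^{K+3}/T^{K+1}\to0$. Their setting has independent, identically distributed observations, and no fixed $K$ reaches $n\asymp T$. In the voxel-level model the covariance is not separable, and no closed form for the density is available.

We prove a single error bound that is uniform in the order of the expansion. It (i) contains the normal limit of Zhao et al.\ (2025), with a rate; (ii) gives approximations in every Ch\'etelat--Wells regime under nonseparable dependence; and (iii) continues to $n\le cT$. To our knowledge, (ii) and (iii) are new. We also find the exact order of the error that the normal likelihood makes in the information about connectivity.

Section 2 states the model and the results, and Section 3 discusses their limitations. Proofs are in the Supporting Information.

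\section{Method}

\subsection{Voxel-Level Spatiotemporal Model}

We use the model of Zhao et al.\ (2025) for one participant. The signal in region $k\in\{1,2\}$ at time $t\le T$ is
\begin{equation}\label{model}
Z_{kt}=a_{kt}\mathbf 1+u_{kt}+e_{kt}\in\mathbb R^{n_k},
\end{equation}
where $a,u_1,u_2,e_1,e_2$ are independent centered Gaussian processes. The pairs $(a_{1t},a_{2t})$ are independent over time, with variances $\lambda_1^2,\lambda_2^2$ and correlation $\rho$. The voxel-level signal has $\Cov(u_{kt},u_{kt'})=\sigma_k^2\phi^{|t-t'|}R_{s_k}$, where $R_{s_k}$ may be any correlation matrix. The entries of $e_k$ are independent with variance $\tau_k^2$. The three variance components are positive and sum to one.

Throughout, $|\rho|\le\vartheta$ and $0\le\phi\le\vartheta$ for a fixed $\vartheta<1$. Positive constants $c,C,\delta$ depend only on $\vartheta$ unless stated otherwise. Put $\mathbf C_k=\Var(Z_{kt})$ and
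$$
\varrho=\rho\lambda_1\lambda_2(\mathbf 1^\top\mathbf C_1^{-1}\mathbf 1)^{1/2}(\mathbf 1^\top\mathbf C_2^{-1}\mathbf 1)^{1/2},
$$
the signed canonical correlation between the regions. Since $\mathbf C_k$ has unit diagonal and dominates $\lambda_k^2\mathbf 1\mathbf 1^\top$, we have $\lambda_1\lambda_2|\rho|\le|\varrho|\le|\rho|$.

The summary statistic is the $n_1\times n_2$ matrix
$$
Y=\frac1T\sum_{t=1}^TZ_{1t}Z_{2t}^\top .
$$
Write $\mu$ and $\Sigma_Y$ for its mean and covariance, and $\gamma$ for the $\mathcal N(\mu,\Sigma_Y)$ density. The value $\phi=1$, which Zhao et al.\ permit, must be excluded even for fixed $n$. In that case $Y$ converges to $\mu+u_{11}u_{21}^\top$, which is not normal.

\subsection{Proposed Approximation: The Exponentiated Edgeworth Series}

Let $\langle A,B\rangle=\tr(A^\top B)$, and let $\Sigma$ be the covariance of all $nT$ observations. The $m$th cumulant of $\langle u,Y\rangle$ is the homogeneous polynomial
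$$
\mathcal C_m(u)=\frac{(m-1)!}{2T^m}\tr\big[\{\Sigma(I_T\otimes\hat u)\}^m\big],\qquad
\hat u=\begin{pmatrix}0&u\\u^\top&0\end{pmatrix}.
$$
Define polynomials $q_1,q_2,\dots$ by the identity of formal power series in $\varepsilon$
\begin{equation}\label{edge}
P_\varepsilon:=\exp\Big\{\sum_{m\ge3}\frac{\varepsilon^{m-2}}{m!}\mathcal C_m(-\nabla)\Big\}\gamma
=\gamma\exp\Big(\sum_{j\ge1}\varepsilon^jq_j\Big).
\end{equation}
The left side is the classical Edgeworth series. For example, $q_1=\mathcal C_3(-\nabla)\gamma/(6\gamma)$. In general $q_j$ is determined by the first $j+2$ cumulants and has degree at most $j+2$. Our approximating density is
$$
p_K(y)\propto\gamma(y)\exp\Big\{\sum_{j=1}^Kq_j(y)\Big\}1(y\in G),\qquad
G=\big\{y:\|\mathbf C_1^{-1/2}(y-\mu)\mathbf C_2^{-1/2}\|\le\delta\big\},
$$
where $\|\cdot\|$ is the operator norm. Placing the corrections in the exponent is a known device, whose value in high dimension is stressed by Katsevich (2025). Our contribution is the error bound.

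\begin{theorem}\label{main}
There are constants $\delta,c,C$ such that, under model \eqref{model}, for all $n_1,n_2,T$ and $K\ge0$ with $n+K^2\le cT$,
$$
\TV(Y,p_K)\le\sqrt{nT}\,\Big\{\frac{C(n+K^2)}{T}\Big\}^{(K+2)/2}\le Te^{-K}.
$$
\end{theorem}

Since $\gamma(G^c)\le Cn^2/T$ by Chebyshev's inequality, the case $K=0$ gives $\TV(Y,\gamma)\le C(n^3/T)^{1/2}$, and hence the normal limit for fixed $n$. For fixed $K$, the error vanishes when $n^{K+3}/T^{K+1}\to0$. For $K=\lceil2\log T\rceil$ and large $T$, the error is at most $1/T$ for every $n\le cT/2$. With $N$ independent participants, the joint error is at most $NTe^{-K}$.

The proof uses only Conditions C1--C3 of Appendix A. These also cover the full sample covariance matrix of $n$ independent Gaussian series that share a well-conditioned temporal covariance. The argument expands the score of $Y$ by repeated Gaussian integration by parts, and shows that the total size of the terms grows only exponentially with the order. This bookkeeping adapts the loop-equation and planar-counting method for matrix models (Br\'ezin et al., 1978; Guionnet and Maurel-Segala, 2006) to conditional expectations given $Y$.

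\subsection{Asymptotic Properties}

The next result shows that the corrections are needed and that the ranges above are sharp in the following senses.

\begin{proposition}\label{sharp}
Under model \eqref{model}:
\begin{enumerate}
\item[(a)] If $\min(n_1,n_2)>T$, then $Y$ is at total variation distance one from every law with a density.
\item[(b)] If $n_1n_2/T\to\infty$, then $\TV(Y,\gamma)\to1$.
\item[(c)] Let $\rho=\phi=0$, $n_1=n_2$ and $n/T\to0$, and fix an odd $K$. If $n^{K+3}/T^{K+1}\to\infty$, then $\TV(Y,p_K)\to1$.
\end{enumerate}
\end{proposition}

In the setting of (c), successive approximations therefore break down at $n=T^{1/2},T^{2/3},T^{3/4},\dots$. Part (b) extends a lower bound of Brennan et al.\ (2021) for independent data and uses an analogue of their quartic statistic.

Despite (b), the normal likelihood remains useful well beyond $n=\sqrt T$. Treat all parameters except $\rho$ as known, as the second estimation step of Zhao et al.\ does. Let $\ell_Z$ be the score for $\rho$ in the full data, so that $\mathcal I_Y=\Var\{\E(\ell_Z\mid Y)\}$ is the Fisher information in $Y$. Put $\mathcal I_0=\lambda_1^2\lambda_2^2\,\mathbf 1^\top\Sigma_Y^{-1}\mathbf 1$. The information in the normal model is $\mathcal I_0\{1+O(1/T)\}$, uniformly in $n$.

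\begin{theorem}\label{info}
Under model \eqref{model}, for all $n\ge3$ and $T\ge1$,
$$
c\varrho^2\min\Big(1,\frac nT\Big)\le\frac{\mathcal I_Y}{\mathcal I_0}-1\le C\min\Big(1,\frac nT\Big).
$$
In particular, for fixed $\lambda_1,\lambda_2$ and $\rho\ne0$, we have $\mathcal I_Y/\mathcal I_0\to1$ if and only if $n/T\to0$.
\end{theorem}

\section{Discussion}

For regions of comparable size and $\sqrt T\ll n\ll T$, the normal law is the wrong distribution but has the right information about connectivity. When $n\asymp T$ and $\rho\ne0$, it also misses a fixed fraction of that information. The density $p_K$, with $K$ of order $\log T$, describes the statistic in both regimes as long as $n\le cT$.

We have not computed $c$, and the value given by the proof is small. Theorem~\ref{main} therefore gives no numerical guarantee for the data analysis of Zhao et al., where $n\ge60$ and $T=50$. Sharpness for fixed $K$ is proved only in the setting of Proposition~\ref{sharp}(c). Theorem~\ref{info} does not account for estimation of the covariance parameters. Efficient evaluation of $p_K$, and the largest admissible ratio $n/T$, remain open.

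\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22, 366--389.

Brennan, M., Bresler, G. and Huang, B. (2021). De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions. arXiv:2103.14011.

Br\'ezin, E., Itzykson, C., Parisi, G. and Zuber, J.-B. (1978). Planar diagrams. \emph{Comm. Math. Phys.} 59, 35--51.

Bubeck, S., Ding, J., Eldan, R. and R\'acz, M. Z. (2016). Testing for high-dimensional geometry in random graphs. \emph{Random Structures Algorithms} 49, 503--532.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Math. Res. Lett.} 8, 233--248.

Chen, H., Chen, Y. and Liu, Y. (2026). Optimal Sobolev rate for Gaussian density approximation of Wiener chaos vectors. arXiv:2609.07066.

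Ch\'etelat, D. and Wells, M. T. (2019). The middle-scale asymptotics of Wishart matrices. \emph{Ann. Statist.} 47, 2639--2670.

Guionnet, A. and Maurel-Segala, E. (2006). Combinatorial aspects of matrix models. \emph{ALEA} 1, 241--279.

Jiang, T. and Li, D. (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. \emph{J. Theoret. Probab.} 28, 804--847.

Katsevich, Alexander (2025). Saddlepoint approximation and central limit theorem for densities in high dimensions. arXiv:2510.21545.

Li, Y. and Woodruff, D. P. (2021). The product of Gaussian matrices is close to Gaussian. arXiv:2108.09887.

Nourdin, I. and Zheng, G. (2018). Asymptotic behavior of large Gaussian correlated Wishart matrices. arXiv:1804.06220.

Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer.

Zhai, P. S., Kolar, M. and Wu, W. B. (2026). Simultaneous inference for covariance and precision matrices of long-range dependent time series. arXiv:2604.16219.

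Zhao, W., Reich, B. J. and Hector, E. C. (2025). Estimating covariate effects on functional connectivity using voxel-level fMRI data. arXiv:2508.11213.

\endgroup

\newpage
\begin{center}\textbf{Supporting Information}\end{center}
\appendix

\section{Regularity Conditions}

Write $\|\cdot\|_F$ for the Hilbert--Schmidt norm, $\|X\|_{L^p}=(\E\|X\|_F^p)^{1/p}$, and $\partial$ for the Jacobian. A \emph{test function} is a smooth function all of whose derivatives grow at most polynomially.

Let $Z$ be a centered Gaussian $T\times n$ matrix with covariance operator $\Sigma$. Let $\Pi$ be the orthogonal projection onto a subspace $\cU$ of the symmetric $n\times n$ matrices. For a $T\times T$ matrix $H$, put
$$
M_H=Z^\top HZ/T,\qquad W_H=M_H-\E M_H,\qquad \bar Y=\Pi W_I .
$$
Let $V$ be the covariance operator of $\sqrt T\,\bar Y$ on $\cU$. We require the following for some $\kappa\ge1$.
\begin{enumerate}
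\item[C1] $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$.
\item[C2] $\Sigma X=\sum_rR_rXS_r$, a finite sum with symmetric $R_r,S_r$ and $\sum_r\|R_r\|\|S_r\|\le\kappa$.
\item[C3] On symmetric matrices, each of $\Pi$ and $V^{-1}\Pi$ is a finite sum $X\mapsto\sum_iA_iXB_i$ with $\sum_i\|A_i\|\|B_i\|\le\kappa$.
\end{enumerate}
C1 gives $2\kappa^{-2}I\preceq V\preceq2\kappa^2I$, and C2 gives $\|\E M_H\|\le\kappa\|H\|$. An absolutely convergent series suffices in C3, because the convex hull of a compact set in finite dimensions is closed.

\paragraph{Verification for model \eqref{model}.}
Replace $Z_{kt}$ by $\mathbf C_k^{-1/2}Z_{kt}$. This transforms $Y$ by an invertible linear map that does not involve $\rho$, and \eqref{edge} is equivariant under such maps. We use these coordinates from now on. Let $Z=(Z_1,Z_2)$ have rows $(Z_{1t}^\top,Z_{2t}^\top)$, and let $\cU$ consist of the matrices $\hat u$. Then $\bar Y=\widehat{Y-\mu}$, and $G$ becomes $\{y\in\cU:\|y\|\le\delta\}$.

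Put $U_k=\sigma_k^2\mathbf C_k^{-1/2}R_{s_k}\mathbf C_k^{-1/2}$, so that $0\preceq U_k\preceq I$. Let $v$ and $w$ be the unit vectors along $\mathbf C_1^{-1/2}\mathbf 1$ and $\mathbf C_2^{-1/2}\mathbf 1$. Then $\Sigma X=XS_1+R_2XS_2$, where
$$
R_2=(\phi^{|t-t'|})_{t,t'},\qquad S_2=\operatorname{diag}(U_1,U_2),\qquad S_1=I-S_2+\varrho\,\widehat{vw^\top}.
$$
The spectrum of $R_2$ lies between $(1-\phi)/(1+\phi)$ and its reciprocal. The matrix $S_1$ is the covariance of the temporally independent components, so $(1-|\rho|)(I-S_2)\preceq S_1\preceq2(I-S_2)$. This gives C1 and C2.

By Isserlis's theorem, as in Zhao et al.\ (2025), the covariance of $\sqrt T\,Y$ is
\begin{equation}\label{V}
\cV=\cV_0+\varrho^2\mathcal Q,\qquad \cV_0u=u+\chi U_1uU_2,\qquad \mathcal Qu=vv^\top uww^\top,
\end{equation}
where $\chi=T^{-1}\sum_{t\ne t'}\phi^{2|t-t'|}\le2\phi^2/(1-\phi^2)$. Writing $\cV_0u=(I+\chi U_1)u-\chi U_1u(I-U_2)$ gives
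$$
\cV_0^{-1}u=\sum_{j\ge0}(\chi U_1)^j(I+\chi U_1)^{-j-1}\,u\,(I-U_2)^j .
$$
The products of the norms of the left and right factors sum to at most $1+\chi$. By the Sherman--Morrison formula, $\cV^{-1}=\cV_0^{-1}-s\cV_0^{-1}\mathcal Q\cV_0^{-1}$ for some $s\in[0,1]$. Finally, $V\hat u=2\widehat{\cV u}$ and $\Pi X=E_1XE_2+E_2XE_1$, where $E_k$ projects onto the coordinates of region $k$. This gives C3, with $\kappa$ depending only on $\vartheta$.

\paragraph{Standard inequalities.}
We use four known facts. F1 and F2 follow from Chapter 1 of Nualart (2006) and C1.
\begin{enumerate}
\item[F1] A vector-valued polynomial $\zeta(Z)$ of degree at most $m$ satisfies $\|\zeta\|_{L^4}\le3^{m/2}\|\zeta\|_{L^2}$ and $\|\partial\zeta\|_{L^2}\le\sqrt{\kappa m}\,\|\zeta\|_{L^2}$.
\item[F2] For a vector field $\xi$ in the Gaussian Sobolev space, put $\eta=\langle\Sigma^{-1}Z,\xi\rangle-\operatorname{div}\xi$. Then $\E\langle\xi,\nabla f\rangle=\E(\eta f)$ for test functions $f$, and $\|\eta\|_{L^2}\le C(\|\xi\|_{L^2}+\|\partial\xi\|_{L^2})$.
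\item[F3] A nonzero real polynomial $f(Z)$ of degree at most $m$ satisfies $\Pr(|f|\le t\|f\|_{L^2})\le Cm\,t^{1/m}$ (Carbery and Wright, 2001).
\item[F4] If a density $q$ on a convex body has $-\nabla^2\log q\succeq bI$, then $\Var_q(f)\le b^{-1}\E_q\|\nabla f\|_F^2$ (Brascamp and Lieb, 1976).
\end{enumerate}

\section{Proof of Theorem \ref{main}}

Constants in this section depend only on $\kappa$. Set
$$
J=K+2,\qquad \nu=n+J^2,\qquad \omega=(\nu/T)^{1/2}.
$$
By the choice of $c$, we may assume that $\omega$ is smaller than any given constant. For a test function $g$ on $\cU$, we abbreviate $g=g(\bar Y)$ and $D=\nabla g(\bar Y)/T\in\cU$.

\paragraph{(A) Moments and removal of a derivative.}
Let $\|H\|\le1$. For unit vectors $x,x'$, the variable $x^\top W_Hx'$ is a centered quadratic form in standard normal variables. Its matrix has operator norm at most $\kappa/T$ and Hilbert--Schmidt norm at most $\kappa/\sqrt T$. Bernstein's inequality and a union bound over $1/4$-nets give
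\begin{equation}\label{mom}
(\E\|W_H\|^p)^{1/p}\le C\big\{\sqrt{(n+p)/T}+(n+p)/T\big\},\qquad p\ge1 .
\end{equation}
By C3 the same bound holds for $\bar Y$. For $p=2J$ it is at most $C\omega$.

\begin{lemma}\label{ibp}
Let $n\le T/20$, and let $\zeta(Z)$ be a $\cU$-valued polynomial of degree at most $m$. There is a random variable $\eta$ with $\|\eta\|_{L^2}\le C^{m+1}\sqrt T\|\zeta\|_{L^2}$ such that $\E\langle\zeta,\nabla g(\bar Y)\rangle=\E(\eta g)$ for every test function $g$.
\end{lemma}

\begin{proof}
Write $M=M_I$ and $\Lambda=1+\|M^{-1}\|$. We first show that $\E\Lambda^4\le C$. Let $0<t<1$. If $\lambda_{\min}(M)\le t^2$ and $\|M\|\le t^{-2}$, then some point $x$ of a $t^2$-net of the unit sphere has $\|Zx\|\le2t\sqrt T$. The net has at most $(3/t^2)^n$ points. For each point the probability is at most $(Ct)^T$, because $\Var(Zx)\succeq\kappa^{-1}I$. With \eqref{mom}, this gives
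$$
\Pr\{\lambda_{\min}(M)\le t^2\}\le\min\{1,(Ct)^{T/2}\}+Ct^{10}\le Ct^{10},
$$
and hence $\E\Lambda^4\le C$.

Put $\xi=\frac12ZM^{-1}\zeta$. The derivative of $\bar Y$ along $\xi$ is $\zeta$. Moreover,
$$
2\,\partial\xi[X]=XM^{-1}\zeta-T^{-1}ZM^{-1}(Z^\top X+X^\top Z)M^{-1}\zeta+ZM^{-1}\partial\zeta[X].
$$
The maps $X\mapsto AXB$ and $X\mapsto AX^\top B$ have Hilbert--Schmidt norm $\|A\|_F\|B\|_F$, and $\|ZM^{-1}\|^2=T\|M^{-1}\|$. Therefore
$$
\|\xi\|_F+\|\partial\xi\|_F\le C\sqrt T\,\Lambda\,(\|\zeta\|_F+\|\partial\zeta\|_F).
$$
The field $\xi$ is smooth outside an algebraic set of codimension $T-n+1\ge2$, so it lies in the Gaussian Sobolev space. The lemma follows from F2, H\"older's inequality and F1.
\end{proof}

\paragraph{(B) Two identities.}
For functions of $Z$, let $\Gamma(f,f')=\frac12\langle\nabla f,\Sigma\nabla f'\rangle$, applied entrywise to matrices. If $f$ is a centered quadratic form, Gaussian integration by parts gives
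\begin{equation}\label{stein}
\E(ff')=\E\,\Gamma(f,f').
\end{equation}
Since $\nabla(W_H)_{ab}=(HZe_be_a^\top+H^\top Ze_ae_b^\top)/T$ in terms of coordinate vectors, C2 yields
\begin{equation}\label{gam}
\Gamma\{(W_H)_{ab},(W_{H'})_{a'b'}\}=\frac1{2T}\sum_r\big\{(S_r)_{aa'}(M_{H^\top R_rH'})_{bb'}+\text{three further terms}\big\}.
\end{equation}
The further terms come from the substitutions $(H,a,b)\to(H^\top,b,a)$, $(H',a',b')\to(H'^\top,b',a')$, and both. By the chain rule,
$$
\Gamma(W_H,g)=\sum_r(S_rDM_{R_rH}+M_{HR_r}DS_r).
$$
Taking $H=I$ and $g$ linear in \eqref{stein} shows that $Vu=\Pi\sum_r\{S_ru\,\E M_{R_r}+(\E M_{R_r})uS_r\}$ for $u\in\cU$. Hence
$$
\Gamma(V^{-1}\bar Y,g)=D+V^{-1}\Pi\sum_r(S_rDW_{R_r}+W_{R_r}DS_r).
$$
For a matrix $\Phi$ of polynomials in $Z$, write $[X,\Phi]=\sum_{a,b}\Gamma(X_{ab},\Phi_{ab})$. Applying \eqref{stein} with $f'=\Phi_{ab}\,g$ gives
\begin{align}
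\E\{\langle W_H,\Phi\rangle g\}&=\E\{[W_H,\Phi]g\}+\E\Big\langle\sum_r(S_rDM_{R_rH}+M_{HR_r}DS_r),\Phi\Big\rangle,\label{ruleW}\\
\E\langle D,\Phi\rangle&=\E\{\langle V^{-1}\bar Y,\Phi\rangle g\}-\E\{[V^{-1}\bar Y,\Phi]g\}\notag\\
&\quad-\E\Big\langle V^{-1}\Pi\sum_r(S_rDW_{R_r}+W_{R_r}DS_r),\Phi\Big\rangle.\label{ruleD}
\end{align}

\paragraph{(C) Expansion of the score.}
A \emph{letter} is one of the formal symbols $\bar Y$, $D$, or $W_H$ with $\|H\|\le1$. A \emph{word} of length $l\ge0$ is a product $A_0X_1A_1\cdots X_lA_l$ of letters $X_i$ and deterministic $n\times n$ matrices with $\|A_i\|\le1$. The transpose of a word is a word. A \emph{monomial} is an expression
$$
\m=T^{-e}\,w_0\tr(w_1)\cdots\tr(w_h)
$$
in words $w_i$ of lengths $l_i$, containing $D$ at most once. Its \emph{order} is $\ord\m=2e+\sum_il_i$. Its \emph{value} is $\E\,\m$ if it contains $D$, and $\E(\m g)$ otherwise. A \emph{bounded combination} is a finite linear combination whose absolute coefficients sum to at most $C$.

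We rewrite a monomial as follows. If it contains $D$, apply \eqref{ruleD} to that letter, entry by entry. Otherwise, if it contains a letter $W$, apply \eqref{ruleW} to the first one. In both cases $\Phi$ contains no $D$. Then expand using C3 and $M_H=\E M_H+W_H$. The value is preserved, and two kinds of terms arise.

\emph{Substitutions} come from the terms without square brackets. They form a bounded combination of monomials in which, apart from deterministic factors, the chosen letter changes by
$$
W\to D,\qquad D\to\bar Y,\qquad W\to WD\text{ or }DW,\qquad D\to WD\text{ or }DW.
$$

\emph{Contractions} come from $[X,\Phi]$. By the Leibniz rule there is one contribution for each other letter $X'$ of the monomial. In it, $X_{ab}X'_{a'b'}$ is replaced by $\Gamma(X_{ab},X'_{a'b'})$. By \eqref{gam} and C3, this is $T^{-1}$ times a bounded combination of products $A_{ab'}B_{a'b}$ and $A_{aa'}B_{bb'}$. Here $A$ and $B$ are words that together contain either no letter or a single $W$. Up to exchanging $X$ and $X'$, summing over the indices gives
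\begin{align*}
w'Xw''X'w'''&\to w'Aw'''\tr(w''B)&&\text{(split)},\\
w'Xw''X'w'''&\to w'A(w'')^\top Bw'''&&\text{(twist)},\\
w'Xw''\tr(X'w''')&\to w'Aw'''Bw''\ \text{ or }\ w'A(w''')^\top Bw''&&\text{(merge)},
\end{align*}
or the same formulas inside a trace. Each contraction increases $e$ by one.

Every step increases the order by zero or one. It also decreases
$$
\iota(\m)=\#\bar Y+2\,\#D+3\,\#W-4\ord\m
$$
by at least one, where $\#$ counts letters. Start from the monomial $D$, and keep rewriting every monomial of order less than $J$ that contains $D$ or $W$. Since $\iota\ge-4J$, the process terminates. It yields
\begin{equation}\label{exp}
\E D=\sum_{j=1}^{J-1}\E\{\cP_j(\bar Y)g\}+\E(\mathcal Rg)+\E\,\mathcal N(D).
\end{equation}
Here $\cP_j$ collects the final monomials of order $j<J$, which contain only $\bar Y$. The terms $\mathcal R$ and $\mathcal N(D)$ collect those of order $J$ without and with $D$. Neither $\cP_j$, $\mathcal R$, nor the random linear map $\mathcal N$ depends on $g$.

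\paragraph{(D) The coefficients grow only exponentially.}
For a constant $\alpha\ge4$, define the size
$$
\sigma(\m)=\alpha^{\iota(\m)}\,\nu^{h-e}\prod_{i=0}^h(l_i+1)^{-2}.
$$
We claim that if one step rewrites $\m$ as $\sum_ic_i\m_i$, then
\begin{equation}\label{contr}
\sum_i|c_i|\sigma(\m_i)\le(C/\alpha)\,\sigma(\m),
\end{equation}
with $C$ independent of $\alpha$ and $J$. The decrease of $\iota$ supplies the factor $1/\alpha$, so it remains to bound the change in $\nu^{h-e}\prod_i(l_i+1)^{-2}$. The monomial $\m$ has fewer than $J$ letters, and $\nu\ge J^2$.
\begin{itemize}
\item A substitution keeps $h$ and $e$ and shortens no word. The factor is at most one.
\item A split keeps $h-e$. Suppose the word has length $l$, with $i$ letters strictly between $X$ and $X'$. Each $i$ occurs for at most two choices of $X'$, so the factors sum to at most
$$
2\sum_{i=0}^{l-2}\frac{(l+1)^2}{(i+1)^2(l-1-i)^2}\le C.
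$$
\item A twist has factor at most $\nu^{-1}(l+1)^2/(l-1)^2\le9/\nu$. The sum over $X'$ is at most $9J/\nu\le9$.
\item A merge of words of lengths $l,l'\ge1$ has factor at most
$$
\frac{(l+1)^2(l'+1)^2}{\nu^2(l+l'-1)^2}\le\frac{16J^2}{\nu^2}.
$$
The sum over $X'$ is at most $16J^3/\nu^2\le16$.
\end{itemize}
This proves \eqref{contr}. Fix $\alpha\ge\max(4,C)$. The total size then never increases, and it starts below one. Since $\alpha^l\ge(l+1)^2$, we have $\sigma(\m)\ge\alpha^{-4\ord\m}\nu^{h-e}$. Also $T^{-e}n^h\le\nu^{h-e}\omega^{2e}$. The coefficients $c_\m$ of the final monomials therefore satisfy
\begin{equation}\label{mass}
\sum_{\ord\m=j}|c_\m|\,T^{-e}n^h\omega^{-2e}\le\alpha^{4j},\qquad j\le J .
\end{equation}

A monomial with letters $X_1,\dots,X_l$, listed in any order, satisfies
$$
\|\m\|_F\le\sqrt n\,T^{-e}n^h\prod_{i}\|X_i\|,\qquad
\|\m\|_F\le T^{-e}n^h\|X_1\|_F\prod_{i\ge2}\|X_i\|,
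$$
the second for $l\ge1$. When $X_1$ lies in a trace, the second bound uses a factor $\sqrt n$ for that trace and another for $w_0$. Combining these bounds with \eqref{mom}, \eqref{mass} and H\"older's inequality gives
\begin{equation}\label{rem}
\|\cP_j(\bar Y)\|_{L^2}\le\sqrt n(C\omega)^j,\qquad
\|\mathcal R\|_{L^2}\le\sqrt n(C\omega)^J,\qquad
(\E\|\mathcal N\|^2)^{1/2}\le C^J\omega^{J-1}.
\end{equation}
Operator norms of maps on matrices are taken with respect to $\|\cdot\|_F$. Likewise, if $\omega\le\delta$ and $y\in G$,
\begin{equation}\label{lip}
\|\cP_j(y)\|_F\le\sqrt n(\alpha^4\delta)^j,\qquad \|\partial\cP_j(y)\|\le j\alpha^{4j}\delta^{j-1}.
\end{equation}

\paragraph{(E) Identification of the polynomials.}
We show that
\begin{equation}\label{id}
T\cP_1=-\nabla\log\gamma,\qquad T\cP_{j+1}=-\nabla q_j\quad(1\le j\le K).
\end{equation}
Keep $n,T,J$ fixed, and stack $N$ independent copies of $Z$. This replaces $T$ by $NT$, $R_r$ by $I_N\otimes R_r$, and $H$ by $I_N\otimes H$. It leaves $S_r$, $V$, $\E M_H$ and the relevant operator norms unchanged. The same rewriting therefore produces the same monomials, with $(NT)^{-e}$ in place of $T^{-e}$.

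Put $\varepsilon=N^{-1/2}$, and let $F_N$ be $\varepsilon$ times the sum of the $N$ copies of $\bar Y$. The stacked statistic is $\varepsilon F_N$. For a polynomial $f$, take $g(y)=f(y/\varepsilon)$, so that $D=\varepsilon\nabla f(F_N)/T$. Every letter is $O(\varepsilon)$ in every $L^p$ as $N\to\infty$. Thus \eqref{exp} becomes
$$
\E\nabla f(F_N)=T\sum_{j=1}^{J-1}\varepsilon^{j-1}\E\{\cP_j(F_N)f(F_N)\}+O(\varepsilon^{J-1}).
$$
For $m\ge2$, the $m$th cumulant of $F_N$ is $\varepsilon^{m-2}$ times that of $\bar Y$. Hence the expectation of any polynomial in $F_N$ is a polynomial in $\varepsilon$, equal to its termwise integral against the series $P_\varepsilon$ in \eqref{edge}. Integrate by parts on the left and compare coefficients of $\varepsilon$. A polynomial that is orthogonal in $L^2(\gamma)$ to every polynomial vanishes, so
$$
-\nabla P_\varepsilon=P_\varepsilon\,T\sum_{j=1}^{J-1}\varepsilon^{j-1}\cP_j\pmod{\varepsilon^{J-1}}.
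$$
Division by $P_\varepsilon$ proves \eqref{id}.

\paragraph{(F) From the score to total variation.}
Let $(u_i)$ be an orthonormal basis of $\cU$; it has at most $n^2$ elements. Apply Lemma~\ref{ibp} to each $\zeta_i=\Pi\mathcal N^*u_i$, which has degree at most $2J$. Then \eqref{exp} and \eqref{rem} give a $\cU$-valued $\Xi$ such that
$$
\E\nabla g(\bar Y)=\E\Big[\Big\{T\sum_{j<J}\cP_j(\bar Y)+\Xi\Big\}g\Big]
$$
for all test functions $g$, with
$$
\|\Xi\|_{L^2}\le T\sqrt n(C\omega)^J+n\sqrt T\,C^J\omega^{J-1}\le T\sqrt n(C\omega)^J .
$$
This says that $\bar Y$ has a square-integrable score. So it has a density $p$ with $\sqrt p\in H^1(\cU)$, and by \eqref{id},
$$
\nabla\log(p/p_K)=-\E(\Xi\mid\bar Y)\quad\text{on }G .
$$

Choose $\delta$ so that $\sum_{j\ge2}j\alpha^{4j}\delta^{j-1}\le1/(4\kappa^2)$, and then $c$ so that $\omega\le\delta$. Since $\cP_1(y)=V^{-1}y$, \eqref{lip} gives
\begin{equation}\label{cvx}
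-\nabla^2\log p_K\succeq\frac{T}{4\kappa^2}\,I\quad\text{on }G .
\end{equation}
Applying F4 to $(p/p_K)^{1/2}$ yields
$$
\Pr(\bar Y\in G)-\Big(\int\sqrt{p\,p_K}\Big)^2\le\frac{\kappa^2}{T}\|\Xi\|_{L^2}^2 .
$$
By \eqref{mom} and Markov's inequality, $\Pr(\bar Y\notin G)\le(C\omega/\delta)^{2J}$. Consequently
$$
\TV(p,p_K)^2\le1-\Big(\int\sqrt{p\,p_K}\Big)^2\le nT(C\omega)^{2J}.
$$
Since $\omega^2\le C(n+K^2)/T$, this is the first inequality of the theorem. The second follows by decreasing $c$. \hfill\qedsymbol

\section{Proof of Proposition \ref{sharp}}

\paragraph{(a)} The matrix $Y$ has rank at most $T$, so it lies in a set of Lebesgue measure zero.

\paragraph{(b)} Put $d=n_1n_2$ and $F=\sqrt T(Y-\mu)$. Let $u=x_1x_2^\top$, where $x_1,x_2$ are independent standard normal vectors, and let $s_u^2=\langle u,\cV u\rangle\ge\|u\|_F^2$. Averaging over $u$ only, define
$$
Q(F)=\E_u\big\{\langle u,F\rangle^4-6s_u^2\langle u,F\rangle^2+3s_u^4\big\}.
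$$
Under the normal law, $Q$ has mean zero and variance
$$
24\|\E(\cV^{1/2}u)^{\otimes4}\|_F^2\le C\|\E u^{\otimes4}\|_F^2=9Cn_1(n_1+2)n_2(n_2+2)\le Cd^2 .
$$
Under the true law and for fixed $u$, we can write $\langle u,F\rangle=\sum_ib_i(\xi_i^2-1)$ with at most $2T$ independent standard normal $\xi_i$. Its fourth cumulant is $48\sum_ib_i^4\ge6s_u^4/T$. Hence $\E Q\ge6d^2/T$.

Consider the event $|Q|\le d\sqrt{d/T}$. Its normal probability is at least $1-CT/d$. Since $Q$ has degree at most eight in $Z$, F3 bounds its true probability by $C(T/d)^{1/16}$.

\paragraph{(c)} Constants may now depend on $K$. The entries of $Z$ are independent standard normal. Put $\Delta^2=n^{K+3}/T^{K+1}$. Since $\Delta\to\infty$, we have $n\gg\sqrt T$. By \eqref{id}, $\cP_j$ does not depend on the choice of $J>j$.

We first find the homogeneous part $\cP_j^*$ of degree $j$ in $\cP_j$. Let $\mathcal C=\sum_{m\ge2}\mathcal C_m/m!$ be the cumulant generating function of $\bar Y$ on $\cU$. By \eqref{edge},
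$$
yP_\varepsilon=\sum_{m\ge2}\frac{\varepsilon^{m-2}}{m!}(\nabla\mathcal C_m)(-\nabla)P_\varepsilon .
$$
Divide by $P_\varepsilon$, and keep the terms of degree $i+1$ in the coefficient of $\varepsilon^i$. Terms in which $\nabla\log P_\varepsilon$ is differentiated have lower degree. What remains is the classical saddlepoint equation $y=\nabla\mathcal C\{T\sum_j\cP_j^*(y)\}$, as formal power series. Here $\mathcal C(u)=-\frac T2\log\det(I-2u/T)$, so $\nabla\mathcal C(Tu)=2u(I-4u^2)^{-1}$. Inverting gives
$$
2\sum_j\cP_j^*(y)=\sum_{i\ge0}\frac{(-1)^i}{i+1}\binom{2i}{i}y^{2i+1}.
$$
By orthogonal invariance within each region, every homogeneous part of $q_{K+1}$ is a polynomial in the traces $\tr y^{2i}$. Hence
$$
\cP_{K+2}(y)=b_Ky^{K+2}+\sum_{i<K+2}b_{K,i}(y)\,y^i,
$$
where the $b_{K,i}$ are scalar functions and $b_K\ne0$ depends only on $K$.

Given $Z_1$, the matrix $\sqrt T\,Y$ is $(Z_1^\top Z_1/T)^{1/2}$ times a square standard normal matrix. The first factor tends to $I$ in operator norm. By the Marchenko--Pastur theorem, the spectral distribution of $\sqrt{T/n}\,\bar Y$ converges in probability to a semicircle law. Fix $K+3$ disjoint closed intervals of positive length in its support. For any monic polynomial of degree $K+2$, one of these intervals is at distance at least $c$ from all its roots. Therefore
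$$
\|\nabla q_{K+1}(\bar Y)\|_{L^2}^2\ge cT^2n(n/T)^{K+2}=cT\Delta^2 .
$$
Lemma~\ref{ibp}, with $\zeta=\nabla q_{K+1}(\bar Y)$ and $g=q_{K+1}-a$, now gives $\|q_{K+1}(\bar Y)-a\|_{L^2}\ge c\Delta$ for every $a\in\mathbb R$. By F3,
\begin{equation}\label{anti}
\sup_a\Pr\{|q_{K+1}(\bar Y)-a|\le t\Delta\}\le Ct^{1/(2K+6)} .
\end{equation}

Let $K'=\lceil\log T\rceil$ and $r=\sum_{j=K+2}^{K'}q_j$. By Theorem~\ref{main}, $\TV(p,p_{K'})$ decays faster than any power of $T$. Apply \eqref{rem} and \eqref{lip} at order $K'$, where $\omega^2\sim n/T$. They give $\E_p\|\nabla r\|_F^2\le Cn\Delta^2$, and $\|\nabla r\|_F^2\le CnT^2$ on $G$. Hence \eqref{cvx} and F4 give
$$
\Var_{p_{K'}}(r)\le C(n/T)\Delta^2+o(1)=o(\Delta^2).
$$
On $G$, the function $L=\log(p_{K'}/p_K)$ equals $q_{K+1}+r$ plus a constant. With \eqref{anti}, it follows that $|L|\to\infty$ in $p_{K'}$-probability. For every $b>0$,
$$
\int\min(p_K,p_{K'})\le2e^{-b}+\int_{|L|\le b}p_{K'} .
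$$
Thus $\TV(p_K,p_{K'})\to1$, and so $\TV(p,p_K)\to1$. \hfill\qedsymbol

\section{Proof of Theorem \ref{info}}

The ratio $\mathcal I_Y/\mathcal I_0$ is unchanged if we use $\varrho$ as the parameter. Then $\mu=\varrho vw^\top$ and $\dot\Sigma=I_T\otimes\widehat{vw^\top}$. The score $\ell_Z$ is a centered quadratic form with variance $\frac12\tr\{(\Sigma^{-1}\dot\Sigma)^2\}\le CT$.

Since $\E(\ell_ZY)=vw^\top$, the linear regression of $\ell_Z$ on $Y$ is
$$
\ell_0=T\langle u_*,Y-\mu\rangle,\qquad u_*=\cV^{-1}(vw^\top).
$$
Its variance is $\mathcal I_0=Tv^\top u_*w\in[cT,CT]$. By \eqref{V}, the information in the normal model is $\mathcal I_0+2\varrho^2(\mathcal I_0/T)^2$, which verifies the statement before the theorem. With $f=\ell_Z-\ell_0$, orthogonality gives
$$
\mathcal I_Y-\mathcal I_0=\|\E(f\mid Y)\|_{L^2}^2 .
$$

\paragraph{(A) Upper bound.}
The right side is at most $\E f^2\le CT$, so we may assume $n\le T/20$. Write $f=\langle Z,AZ\rangle-\E\langle Z,AZ\rangle$ with a symmetric operator $A$. By C1, $\|A\|_F^2\le CT$. By \eqref{stein}, $\E(fg)=\E\langle\zeta,\nabla g(\bar Y)\rangle$, where
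$$
\zeta=\Gamma(f,\bar Y)=T^{-1}\Pi\{Z^\top(\Sigma AZ)+(\Sigma AZ)^\top Z\},\qquad \E\zeta=\E(f\bar Y)=0 .
$$
Let $B_b$ be the linear map sending $Z$ to column $b$ of $\Sigma AZ$. Entry $(a,b)$ of $Z^\top(\Sigma AZ)$ has variance at most $C\|B_b\|_F^2$, and $\sum_b\|B_b\|_F^2=\|\Sigma A\|_F^2\le CT$. Hence $\|\zeta\|_{L^2}^2\le Cn/T$. Lemma~\ref{ibp} gives $\E(f\mid Y)=\E(\eta\mid Y)$ with $\E\eta^2\le Cn$. Thus $\mathcal I_Y-\mathcal I_0\le Cn$.

\paragraph{(B) Lower bound.}
Assume $n_2\ge n_1$, so that $n_2\ge2$. Put $a=u_*w$, evaluated at the true parameter and then held fixed. We have $v^\top a\ge c$ and $c\le\|a\|\le C$. Let $h_1,\dots,h_{n_2-1}$ be an orthonormal basis of $w^\perp$. Put $x=Z_1a$, $z_i=Z_2h_i$, and
$$
Q=T\sum_i(a^\top Yh_i)^2=\frac1T\sum_i(x^\top z_i)^2 .
$$
The family $(z_i)$ is independent of $Z_1$, and neither marginal law involves $\varrho$. So the law of $Q$ does not depend on $\varrho$, and $\E(Q\ell_Z)=0$.

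We compute $\E\{(x^\top z_i)^2\ell_0\}$ by Isserlis's theorem. The factor $Z_{1t}$ in $\ell_0$ must pair with one of the two copies of $x$. The two copies of $z_i$ must then pair with each other. The remaining copy of $x$ pairs with $Z_{2t}$, and $\E(Z_{2t}x_s)=1(s=t)\varrho(v^\top a)w$. Since $u_*w=a$, summing over $i$ gives
$$
\E(Q\ell_0)=2\varrho(v^\top a)\,\E Q .
$$
By \eqref{V}, $\E Q\ge(n_2-1)\|a\|^2\ge cn$.

Given $x$, the vector $(x^\top z_i)_i$ is centered normal with covariance at most $C\|x\|^2I$. Therefore $\E\Var(Q\mid x)\le Cn$. Also $\E(Q\mid x)=x^\top Bx/T$ for a $T\times T$ matrix with $\|B\|\le Cn$, and this has variance at most $Cn^2/T$. Since $Q$ is a function of $Y$, the Cauchy--Schwarz inequality gives
$$
\mathcal I_Y-\mathcal I_0\ge\frac{\{\E(Qf)\}^2}{\Var Q}\ge\frac{c\varrho^2n^2}{n+n^2/T}\ge c\varrho^2\min(n,T).
$$
Dividing both bounds by $\mathcal I_0$ completes the proof. \hfill\qedsymbol

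\end{document}
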